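\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}

\def\R{\mathbb R}
\def\e{\varepsilon}
\newcommand{\Ha}{\mathcal H^2}
\newcommand{\E}{\mathcal E}
\newcommand{\Dir}{\mathcal D}
\newcommand{\Per}{\mathcal P}
\newcommand{\dd}{\partial}
\newcommand{\one}{\mathbf 1}

\title{Chattering singularities and failure of infiltration in a multiphase
optimal design problem with unequal surface tensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We exhibit a singularity without tangent cones in a multiphase optimal design
problem in $\R^3$. The cost functional is the sum of the interfacial energy of a
partition into five chambers and of a scalar Dirichlet energy whose coefficient
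is constant on each chamber. We choose suitable conductivities, unequal surface
tensions satisfying the strict triangle inequalities, and boundary values for the
partition and the potential. Every minimizer then has an interior point at which
infinitely many components of one chamber accumulate, no blow-up is a cone, and
the Dirichlet energy scales like the perimeter. For the same coefficients the
infiltration lemma fails for this chamber, although it holds without the Dirichlet
term. The construction does not cover equal surface tensions. The proof combines
a reduction to capillarity problems with decay and growth estimates for the energy.
\end{abstract}

\section{Introduction}

Partitions of least interfacial energy are the standard model for soap bubble
clusters and immiscible fluids. The energy of a partition
$\E=\{\E(i)\}_{i=1}^N$ in an open set $U\subset\R^n$ is
\begin{equation}\label{surface}
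\Per(\E;U)=\sum_{i<j}c_{ij}\,\mathcal H^{n-1}\big(\dd^*\E(i)\cap\dd^*\E(j)\cap U\big),
\end{equation}
where the surface tensions $c_{ij}=c_{ji}>0$ satisfy $c_{ij}<c_{ik}+c_{kj}$ for
distinct $i,j,k$. Two tools underlie the local description of minimizers. The
monotonicity formula shows that every blow-up is a cone. The infiltration lemma
shows that chambers which fill a small enough fraction of a ball are absent from
the concentric ball of half the radius. For equal tensions the lemma can be found
in \cite[Lemma 30.2]{Ma}. For general tensions it was proved by White and Leonardi
when two chambers fill most of the ball (see \cite{W,Leo}).

In optimal design the interfacial energy competes with a bulk energy. The basic
example is
\begin{equation}\label{twophase}
\int_\Omega\big(\beta\one_E+\alpha\one_{\Omega\setminus E}\big)|\nabla u|^2\,dx+P(E;\Omega),
\end{equation}
which goes back to Ambrosio and Buttazzo \cite{ABu} and Lin \cite{Lin}. The
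singular set of its minimizers was estimated in \cite{DF,FJ}, and the components
of planar minimizers were studied in \cite{Lar,LamLem}. The two terms in
\eqref{twophase} scale in the same way when $u$ is homogeneous of degree $1/2$.
The classical candidates for singularities with this scaling are the Taylor cones
of electrified drops, for which we refer to \cite{FJ}. The Mumford--Shah functional
has the same scaling, and for its planar minimizers interior accumulation of
components was recently excluded in the preprints \cite{Dea,OAI}.

The multiphase problem was taken up by Esposito, Lamberti and Pisante \cite{ELP}.
For equal tensions they proved that the union of the interfaces is
Ahlfors-regular. They left open whether an infiltration lemma holds, and with it
the regularity of the individual chambers and of the interfaces. In this paper we
show that, for the surface energy \eqref{surface} with suitable unequal tensions,
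the Dirichlet term destroys both of the tools recalled above, already in dimension
three. We do not know of an earlier published example in which a minimizer of an
energy of this type, with scalar isotropic bulk term, has infinitely many
components in a compact set or has no conical blow-up.

We now fix the notation. An $N$-partition of an open set $\Omega\subset\R^3$ is a
family of $N$ sets of locally finite perimeter, possibly empty, which are disjoint
and cover $\Omega$. Sets are identified when they differ by a null set. Given
conductivities $\alpha_i>0$, we put $\sigma=\sum_i\alpha_i\one_{\E(i)}$ and
\begin{equation}\label{MainF}
\mathcal F(\E,u;U)=\Dir(u;U)+\Per(\E;U),\qquad \Dir(u;U)=\int_U\sigma|\nabla u|^2\,dx .
\end{equation}
Following \cite{ELP}, we call $(\E,u)$ a \emph{$\Lambda$-minimizer} in $\Omega$ if
\[
\mathcal F(\E,u;B)\le\mathcal F(\E',v;B)+\Lambda\sum_i|\E(i)\Delta\E'(i)|
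\]
whenever $B\subset\Omega$ is a ball, $\E(i)\Delta\E'(i)\Subset B$ for all $i$, and
$v-u\in H^1_0(B)$.

For a small angle $\theta>0$ we consider the wedge of opening $2\pi/3$ and the
narrow triangular pyramid
\[
W=\{|x_2|<\sqrt3\,x_1\},\qquad K=W\cap\{x_1<x_3\tan\theta\},
\]
and we set $\gamma=\frac{\sqrt3}{2}\cos\theta$. We take $N=5$ and
\begin{equation}\label{coeff}
\begin{gathered}
\alpha_1=\beta-\delta,\qquad \alpha_2=\beta+\delta,\qquad \alpha_3=\alpha_4=\alpha_5=1,\\
c_{34}=c_{35}=c_{45}=1,\qquad c_{24}=c_{25}=1-\gamma\e,\qquad c_{23}=\e,\\
c_{12}=\e^2,\qquad c_{1j}=c_{2j}+\kappa\e^2\quad(j=3,4,5).
\end{gathered}
\end{equation}
If $0<\kappa<1$ and $\e$ is small, these tensions satisfy the strict triangle
inequalities. Our main result is the following.

\begin{Thm}\label{Main}
There exist $\theta,\kappa,\delta,\eta_0\in(0,1)$ and $\beta>1+\delta$ with the
following property. Let $0<\e<\eta_0$, let the coefficients be given by
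\eqref{coeff}, and let $(\E,u)$ be a $\Lambda$-minimizer in $B_1\subset\R^3$, with
$\Lambda\le\e^3$, such that
\begin{gather}
\big|\big((\E(1)\cup\E(2))\Delta K\big)\cap B_1\big|<\eta_0,\label{H1}\\
\Dir(u;B_1)<\min\big\{\e^2,\ 5\,\Dir(u;B_{9/20})\big\}.\label{H2}
\end{gather}
Then there exist $x_0\in B_{1/4}$, $L>2$ and $r_0>0$ such that, for every $r<r_0$,
\begin{itemize}
\item[\emph{(i)}] $L^{-1}\e^2r^2\le\Dir(u;B_r(x_0))\le L\e^2r^2$;
\item[\emph{(ii)}] $|\E(i)\cap B_r(x_0)|\ge L^{-1}r^3$ for $i=1,2$;
\item[\emph{(iii)}] $\big|\E(1)\cap\big(B_{(1+\theta/2)\rho}(x_0)\setminus B_\rho(x_0)\big)\big|=0$
for some $\rho\in(r/L,r/2)$.
\end{itemize}
In particular, infinitely many components of $\E(1)$ accumulate at $x_0$, no
blow-up of $\E$ at $x_0$ is a cone, and the blow-up is not unique.
\end{Thm}

Conditions \eqref{H1} and \eqref{H2} are open in $L^1\times H^1$, so all nearby
minimizers have a singularity of the same kind. To see that they can be met, let
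$W_+$ and $W_-$ be the rotations of $W$ by $\pm2\pi/3$ about the $x_3$-axis, and put
\[
\mathcal T=\{\emptyset,\ K,\ W\setminus K,\ W_+,\ W_-\}.
\]
For the coefficient $\sigma$ of $\mathcal T$, the equation
$\operatorname{div}(\sigma\nabla u_0)=0$ has a solution that is homogeneous of some
degree in $(0,1/2)$; see Lemma \ref{critical}. We normalize it by
$\Dir(u_0;B_1)=1$ and consider the problem
\begin{equation}\label{Pt}
\min\big\{\mathcal F(\E,u;B_2)\,:\,(\E,u)=(\mathcal T,tu_0)\text{ outside }B_1\big\}.
\tag{$P_t$}
\end{equation}

\begin{Thm}\label{Failure}
Let $\theta,\kappa,\delta,\eta_0,\beta$ be as in Theorem \ref{Main}, and fix a
sufficiently small $\e>0$. For every $t\in(0,\e^2]$ problem \eqref{Pt} has a
solution. Every solution satisfies the assumptions of Theorem \ref{Main} with
$\Lambda=0$, and
\[
|\E(1)\cap B_{1/2}|>0,\qquad P(\E(1))\le\frac{2\beta\,t^2}{\kappa\,\e^2}.
\]
Consequently, for these fixed coefficients there is no $\eta>0$ such that
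\begin{equation}\label{infil}
|\E(1)\cap B_1|\le\eta\quad\Longrightarrow\quad|\E(1)\cap B_{1/2}|=0
\end{equation}
for all $0$-minimizers of $\mathcal F$ in $B_1$. Such an $\eta$ does exist for the
local minimizers of $\Per$ alone.
\end{Thm}

The same family shows that $\dd\E(1)$ admits no lower Ahlfors bound with a constant
depending only on the coefficients.

The mechanism is a feedback between the partition and the potential. For small
$\e$ the first two chambers together form, at every scale, an almost exact copy of
$K$. We choose $\beta$ so that the lowest exponent of the elliptic equation at the
vertex is less than $1/2$ when $K$ is filled by $\E(2)$, and greater than $1/2$ when
it is filled by $\E(1)$. A weak field favors $\E(2)$, whose walls are cheaper, and
then $r^{-2}\Dir(u;B_r)$ grows as $r$ decreases. A strong field favors $\E(1)$, and
then it decays. The pyramid is too narrow for the two chambers to share it side by
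side, so the design has to switch infinitely often. We borrow the word
\emph{chattering} from the analogous phenomenon in optimal control \cite{Fu}.

We first show that the problem splits, as $\e\to0$, into three nested problems
(Theorem \ref{Blowup}). We then prove upper and lower density bounds for the
Dirichlet energy (Theorems \ref{Upper} and \ref{Lower}) and combine them with the
dichotomy of Proposition \ref{Shell}. Several ingredients are classical: De Giorgi's
argument for density estimates, the three-ball argument in the spirit of \cite{Si},
the paired calibrations of \cite{LM}, and the wedge condition of Concus and Finn
\cite{CF}, whose threshold is $\gamma=\sqrt3/2$. That a conducting cone can carry a
solution of degree $1/2$ is known from the theory of Taylor cones
\cite[Section 3]{FJ}.

\section{From five chambers to capillarity problems}

Let $A\subset D$ be sets of locally finite perimeter and let $|k|<1$. The
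capillarity energy of $A$ in the container $D$ is the signed measure
\begin{equation}\label{Jk}
\begin{aligned}
J_k(A,D;U)&=P(A;U)-(1-k)\,\Ha(\dd^*A\cap\dd^*D\cap U)\\
&=\tfrac{1+k}{2}P(A;U)+\tfrac{1-k}{2}\big(P(D\setminus A;U)-P(D;U)\big).
\end{aligned}
\end{equation}
It gives weight $1$ to the free boundary of $A$ and weight $k$ to the wetted wall.
We omit $U$ when $U=\R^3$. To a $5$-partition we associate the nested sets
\[
E=\E(1),\qquad G=\E(1)\cup\E(2),\qquad D=\E(1)\cup\E(2)\cup\E(3),
\]
and the $3$-partition $\mathcal Y=\{D,\E(4),\E(5)\}$. Let $\Per_0$ denote the energy
\eqref{surface} with all tensions equal to $1$. Checking each pair of chambers, we
see that \eqref{coeff} amounts to
\begin{equation}\label{split}
\Per(\E;U)=\Per_0(\mathcal Y;U)+\e J_{-\gamma}(G,D;U)+\e^2J_\kappa(E,G;U).
\end{equation}

\begin{Def}
Let $g\in L^1_{loc}(\R^3)$. A set $A\subset D$ is a $(k,g)$-minimizer in $D$ if
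\begin{equation}\label{kg}
J_k(A,D;B_R)-\int_{A\cap B_R}g\le J_k(A',D;B_R)-\int_{A'\cap B_R}g
\end{equation}
for all $R>0$ and all $A'\subset D$ with $A'\Delta A\Subset B_R$.
\end{Def}

In this case $D\setminus A$ is a $(-k,-g)$-minimizer. Comparison with $A\setminus B$
gives
\begin{equation}\label{remove}
J_k(A\cap B,D)\le2\,\Ha(A\cap\dd B)+\int_{A\cap B}g
\end{equation}
for balls $B$ with any center and almost every radius. Note also that
$J_k(A,D;U)\ge kP(A;U)$. These inequalities will be used through the next lemma.

\begin{Lem}\label{Elim}
For every $Q\ge1$ there is $\eta(Q)\in(0,1)$ with the following property. Let
$g\ge0$ satisfy $\int_{B_\rho(y)}g\le Q\rho^2(\rho/r)^{1/12}$ for $y\in B_r$ and
$\rho\le r/Q$, and let
\[
P(A\cap B_t)\le Q\Big(\Ha(A\cap\dd B_t)+\int_{A\cap B_t}g\Big)
\quad\text{for a.e. }t\in(r/2,r).
\]
If $|A\cap B_r|\le\eta(Q)r^3$, then $|A\cap B_{r/2}|=0$.
\end{Lem}

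\begin{proof}
By scaling we assume $r=1$. Here and below, $C$ denotes an absolute constant. Write
$A_t=A\cap B_t$ and $\eta=\eta(Q)$. Every density point of $A_t$ is the center of a
ball of radius $\rho\le C\eta^{1/3}$ of which $A_t$ fills exactly one half. In this
ball $A_t$ has perimeter at least $\rho^2/C$. If $\eta$ is small, Vitali's covering
lemma gives $\int_{A_t}g\le CQ\eta^{1/36}P(A_t)$, so this term can be absorbed. By the
isoperimetric inequality, $m(t)=|A_t|$ satisfies $m^{2/3}\le CQ\,m'$ a.e.\ in
$(1/2,1)$. If $m(1/2)>0$, integration gives $m(1)\ge(CQ)^{-3}$, which is false for
small $\eta$.
\end{proof}

We next prove compactness when the container varies. We say that $D_h\to D$
\emph{strictly} if $D_h\to D$ in $L^1_{loc}$ and the perimeter measures converge
weakly$^*$. Sequences are allowed to be defined only on balls that exhaust $\R^3$.

\begin{Lem}\label{Compact}
Let $D_h\to D$ strictly, where $D$ is an open convex polyhedron (possibly
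$\emptyset$ or $\R^3$), and let $g_h\to g$ in $L^1_{loc}$. Suppose that, for each
$R$, the sets $A_h\subset D_h$ satisfy \eqref{kg} for $D_h$ and $g_h$ up to an error
which tends to zero uniformly in the competitor. Then a subsequence of $A_h$
converges strictly to a $(k,g)$-minimizer in $D$.
\end{Lem}

\begin{proof}
Comparison with $A_h\setminus B_R$ and \eqref{Jk} bound the perimeters of $A_h$
locally. We may thus assume $A_h\to A\subset D$ in $L^1_{loc}$. Let $A'\subset D$
with $A'\Delta A\Subset B_R$. Take $\chi\in C^1_c(B_R;[0,1])$ equal to $1$ near the
closure of $A'\Delta A$, and a Lipschitz function $\phi:\R^3\to[0,1]$. The sets
\[
\{x\in D_h:\ \chi\phi+(1-\chi)\one_{A_h}>t\},\qquad 0<t<1,
\]
are competitors for $A_h$. Averaging over $t$ and using the coarea formula, we obtain
\begin{align*}
\int\chi\,dJ_k(A_h,D_h;\cdot)\le{}&\int_{D_h}\chi|\nabla\phi|+k\int_{\dd^*D_h}\chi\phi\,d\Ha\\
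&+\int_{D_h}\Big(|\nabla\chi|\,|\phi-\one_{A_h}|+\chi g_h(\one_{A_h}-\phi)\Big)+o(1).
\end{align*}
All terms on the right converge as $h\to\infty$. We then let $\phi$ tend to
$\one_{A'}$ strictly in $BV(D\cap B_R)$, so that the traces converge as well
\cite[Theorem 3.88]{AFP}. This gives
\[
\limsup_h\int\chi\,dJ_k(A_h,D_h;\cdot)\le\int\chi\,dJ_k(A',D;\cdot)+\int g(\one_A-\one_{A'}).
\]
By \eqref{Jk}, the left-hand side is at least $\int\chi\,dJ_k(A,D;\cdot)$. Hence $A$
is a minimizer. Now take $A'=A$. The two terms of \eqref{Jk} involving $A_h$ and
$D_h\setminus A_h$ are separately lower semicontinuous and their sum converges. Each
of them therefore converges.
\end{proof}

The next two lemmas describe the entire minimizers of the first two terms of
\eqref{split}. The first is a standard consequence of Taylor's theorem, and we
include the short argument.

\begin{Lem}\label{Three}
Let $\mathcal Y$ be a $3$-partition of $\R^3$ which minimizes $\Per_0$ under compact
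perturbations. Then each chamber is $\emptyset$, $\R^3$, a half-space, or congruent
to $W$.
\end{Lem}

\begin{proof}
Let $A$ be a chamber. Giving $A\cap B$ to the chamber with which it shares more
boundary, we get $P(A\cap B)\le3\Ha(A\cap\dd B)$. By Lemma \ref{Elim},
\begin{equation}\label{dens3}
|A\cap B_r(y)|\ge\eta(3)r^3\qquad\text{for all }y\in\operatorname{spt}\one_A,\ r>0.
\end{equation}
By the monotonicity formula, blow-ups and blow-downs are minimizing cones. By
\cite{Ta1}, the interface of such a cone is empty, a plane, three half-planes meeting
at $120^\circ$, or the tetrahedral cone. The last one requires four chambers. Thus
the density of the cone is determined by its number of nonempty chambers.

Suppose that a point lies in the supports of all nonempty chambers of $\mathcal Y$.
By \eqref{dens3}, the density at that point equals the density at infinity. Then
$\mathcal Y$ is a cone and we are done. With two nonempty chambers such a point
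exists by connectedness. With three, a blow-down consists of three wedges, with unit
bisectors $p_i$ orthogonal to their common edge. By \eqref{dens3}, for some large $R$
the support of the $i$-th chamber misses the side opposite to $Rp_i$ of the triangle
with vertices $Rp_1,Rp_2,Rp_3$. Three closed sets which cover a triangle in this way
have a common point \cite{KKM}.
\end{proof}

We call \emph{pyramid} any congruent copy of $K$. We call \emph{model} any of the
following sets: $\emptyset$, $\R^3$, a half-space, a wedge of opening $2\pi/3$ or
$\arccos\gamma$, a pyramid. The models form the closure of the family of pyramids in
$L^1_{loc}$, which is compact. Note that $\arccos\gamma>\pi/6$.

\begin{Lem}\label{Cap}
Let $D$ be $\R^3$, a half-space or $W$. Every $(-\gamma,0)$-minimizer $G$ in $D$ is a
model.
\end{Lem}

\begin{proof}
We assume that $G\ne\emptyset,D$, and we let $\Sigma$ be the closure of $D\cap\dd^*G$.

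\textbf{Step 1.} \emph{Density and monotonicity.} The outer normals of $W$ are
$n_\pm=(-\frac{\sqrt3}{2},\pm\frac12,0)$. For bounded $A\subset D$, the divergence
theorem applied to a constant field gives
$\frac{\sqrt3}{2}\Ha(\dd^*A\cap\dd D)\le P(A;D)$. Hence
\[
J_{\pm\gamma}(A,D)\ge(1-\cos\theta)P(A;D)\ge\tfrac13(1-\cos\theta)P(A).
\]
By \eqref{remove}, Lemma \ref{Elim} applies with $g=0$ to both $G$ and
$D\setminus G$. If $D$ is a cone with vertex $y$, radial variations preserve $D$ and
give
\[
\frac{J_{-\gamma}(G,D;B_r(y))}{r^2}-\frac{J_{-\gamma}(G,D;B_\rho(y))}{\rho^2}
=\int_{D\cap\dd^*G\cap B_r(y)\setminus B_\rho(y)}\frac{((x-y)\cdot\nu_G)^2}{|x-y|^4}\,d\Ha.
\]
Together with Lemma \ref{Compact}, this shows that the blow-downs of $G$, and its
blow-ups at such a point $y\in\Sigma$, are minimizing cones different from
$\emptyset$ and $D$.

\textbf{Step 2.} \emph{Classification of cones.} Let $G$ be a cone. In $\R^3$ the set
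$\Sigma\cap D$ is a smooth minimal surface. Near the smooth part of $\dd D$, $\Sigma$
is a $C^1$ surface with boundary and satisfies Young's law $\nu_G\cdot\nu_D=-\gamma$
(see \cite{Ta2} or \cite[Theorem 1.10 and Corollary 1.4]{DM}). If $D=\R^3$, then
$\Sigma\cap S^2$ consists of disjoint great circles, hence of one. If $D$ is a
half-space, it consists of disjoint half great circles with endpoints on $\dd D$,
hence again of one. So $G$ is a half-space in the first case and a wedge of opening
$\arccos\gamma$ in the second.

Let $D=W$. We claim that $\pm e_3\notin\Sigma$. Otherwise a blow-up at that point is a
cylinder, and its section is a nontrivial minimizing cone in a planar sector of angle
$2\pi/3$. This section has only one free ray, since the corner between two consecutive
free rays could be cut by a chord. Let $\varphi$ be the angle between this ray and the
wetted wall. Moving the foot of the ray along the wetted wall changes the energy at the
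rate $\gamma-\cos\varphi$. Along the dry wall the rate is
$-\gamma-\cos(\frac{2\pi}3-\varphi)$. The sum of the two rates is
$-\cos(\varphi-\frac\pi3)<0$, a contradiction.

Therefore $\Sigma\cap S^2$ consists of disjoint geodesic arcs ending on the open walls.
An arc with both ends on the same wall would have antipodal ends, which is impossible.
So each arc joins the two walls, and Young's law forces
$\nu_G=(\cos\theta,0,\mp\sin\theta)$. Thus $G$ is $K$, its mirror image $K^*$ in the
plane $\{x_3=0\}$, or $K\cup K^*$. The last set is not a minimizer. Indeed, adding
$W\cap\{x_1<1\}$ to it is a compact perturbation, and a computation of the areas in
$\{|x_3|<\cot\theta\}$ shows that the energy decreases by
\[
2\sqrt3\sin\theta-4\sqrt3(1-\cos\theta)\cot\theta
=\frac{2\sqrt3\,(1-\cos\theta)^2}{\sin\theta}>0 .
\]

\textbf{Step 3.} \emph{Every minimizer is a cone.} By Step 2, all nontrivial minimizing
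cones in a given $D$ have the same density. By Step 1 it is then enough to find
$y\in\Sigma$ about which $D$ is a cone. This is clear for $D=\R^3$. Otherwise let $S$ be
the plane $\dd D$ or the edge of $W$. A blow-down of $G$ fills $D$ near one point of $S$
and is empty near another. By Lemma \ref{Elim} the same is true of $G$. Since $S$ is
connected, it meets $\Sigma$.
\end{proof}

We call \emph{$\sigma$-solution} a weak solution of $\operatorname{div}(\sigma\nabla w)=0$,
and we use the notation $\Dir(w;U)$ with the coefficient of the equation under
consideration. We shall often use a standard fact. Suppose that $1\le\sigma_h\le2\beta$,
$\sigma_h\to\sigma$ a.e., and the $\sigma_h$-solutions $w_h$ have gradients bounded in
$L^2_{loc}$. Then, up to constants and subsequences, $w_h$ converges strongly in
$H^1_{loc}$ to a $\sigma$-solution $w$. This follows by testing with $\chi^2(w_h-w)$.

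The \emph{rescaling} of $(\E,u)$ at $(x,r)$ is the pair
$\big((\E-x)/r,\ r^{-1/2}u(x+r\,\cdot)\big)$. It turns $\Lambda$-minimizers into
$\Lambda r$-minimizers.

\begin{Thm}\label{Blowup}
Fix $\theta,\kappa,\beta,\delta$. Let $\e_h\to0$ and $R_h\to\infty$, and let
$(\E_h,u_h)$ be $\e_h^3$-minimizers in $B_{R_h}$ for the coefficients \eqref{coeff} with
$\e=\e_h$. Let $a_h>0$ satisfy $a_h\e_h\to0$ and $a_h\to a\in[0,\infty]$. Assume that the
gradients of $w_h=u_h/(\e_h\sqrt{a_h})$ are bounded in $L^2_{loc}$. Then, along a
subsequence,
\[
G_h\to G,\quad E_h\to E\quad\text{in }L^1_{loc},\qquad
\nabla w_h\to\nabla w\quad\text{in }L^2_{loc},
\]
where $G$ is a model, $E\subset G$, and $w$ is a solution for the coefficient
\begin{equation}\label{limsigma}
\sigma=\alpha_1\one_E+\alpha_2\one_{G\setminus E}+\one_{\R^3\setminus G}.
\end{equation}
If $a<\infty$, then $E$ is a $(\kappa,2\delta a|\nabla w|^2)$-minimizer in $G$. If
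$a=\infty$, then $\nabla w=0$ a.e.\ in $G\setminus E$.
\end{Thm}

\begin{proof}
We fix $R$ and use \eqref{split}, keeping $u_h$ unchanged in all comparisons.

\textbf{Step 1.} \emph{The sets $D_h$.} Let $\mathcal Y'$ be a perturbation of
$\mathcal Y_h$ with compact support in $B_R$. Inside $B_R$ we use its three sets as the
chambers $3,4,5$, and we leave the chambers $1,2$ empty. The Dirichlet energy does not
increase, and the new interfaces on $\dd B_R$ cost $O(\e_h)$. Hence
$(1-\e_h)\Per_0(\mathcal Y_h;B_R)\le\Per_0(\mathcal Y';B_R)+o(1)$. By the usual gluing
along spheres, as in \cite[Theorem 21.14]{Ma}, a subsequence of $\mathcal Y_h$ converges
to a minimizer of $\Per_0$, with strict convergence of each chamber. So $D_h\to D$
strictly, where $D$ is one of the sets in Lemma \ref{Three}.

\textbf{Step 2.} \emph{The sets $G_h$.} We replace $G_h$ by a competitor in $D_h$ and
$E_h$ by $E_h\setminus B_R$. The term $J_\kappa$ increases by at most $4\pi R^2$, and the
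Dirichlet energy by $O(a_h\e_h^2)$. After division by $\e_h$ all errors tend to zero. By
Lemmas \ref{Compact} and \ref{Cap}, $G_h$ converges strictly to a model $G$.

\textbf{Step 3.} \emph{The sets $E_h$.} Put $g_h=2\delta a_h|\nabla w_h|^2$. Exchanging
only the first two chambers and dividing by $\e_h^2$, we see that $E_h$ is a
$(\kappa,g_h)$-minimizer in $G_h$ up to the error $2\e_h|B_R|$. Comparison with
$E_h\cup(G_h\cap B_R)$ gives
\begin{equation}\label{fill}
\kappa P(E_h;B_R)+\int_{(G_h\setminus E_h)\cap B_R}g_h\le\kappa P(G_h;B_R)+4\pi R^2+o(1).
\end{equation}
Thus $E_h\to E$ along a subsequence, and then $\nabla w_h\to\nabla w$ strongly. If
$a<\infty$ we apply Lemma \ref{Compact}. If $a=\infty$ we divide \eqref{fill} by $a_h$.
\end{proof}

\section{Energy decay and growth estimates}

For a model $M$ and $b\ge1$, let $\sigma_b^M$ be equal to $b$ in $M$ and to $1$ elsewhere.
After a translation, $M$ is a cone with vertex at the origin. Let
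$0=\mu_0<\mu_1\le\mu_2\le\dots$ be the eigenvalues of
\[
-\operatorname{div}_{S^2}(\sigma_b^M\nabla\psi)=\mu\,\sigma_b^M\psi\qquad\text{on }S^2,
\]
with eigenfunctions $\psi_k$. The \emph{exponents} $\lambda_k\ge0$ are defined by
$\lambda_k(\lambda_k+1)=\mu_k$. Every $\sigma_b^M$-solution $w$ in $B_R$ is a series of the
homogeneous solutions $|x|^{\lambda_k}\psi_k$. By orthogonality,
\begin{equation}\label{series}
\Dir(w;B_r)=\sum_{k\ge1}A_kr^{1+2\lambda_k}\quad\text{for }r<R,\qquad A_k\ge0.
\end{equation}
We write $\mu_k(b)$ and $\lambda_k(b)$ when $M=K$. We also put
\[
Z=B_{10\theta}(e_3),\qquad Z'=B_{11\theta}(e_3).
\]
The points of $K$ form an angle at most $2\theta$ with $e_3$. Hence
\begin{equation}\label{incl}
\overline K\cap\{1-\theta\le|x|\le1+\theta\}\subset B_{5\theta}(e_3).
\end{equation}
We begin by choosing the conductivity $\beta$.

\begin{Lem}\label{critical}
If $\theta$ is small enough, then $2^{1+2\lambda_2(b)}>5$ for every $b\ge1$, and there is
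$\beta=\beta(\theta)>1$ such that
\begin{equation}\label{cross}
\lambda_1(\beta+\delta)<\lambda_1(\beta)=\tfrac12<\lambda_1(\beta-\delta)
\qquad\text{for all small }\delta>0.
\end{equation}
Moreover, let $U$ be a $\sigma_\beta^K$-solution which is homogeneous of degree $1/2$, with
$\Dir(U;B_r)=r^2/2$. Then $\Dir(U;Z')\le22\,\theta$, and
\begin{equation}\label{bulkU}
\beta\int_A|\nabla U|^2\ge\frac{\theta}{50}\qquad
\text{whenever }A\subset K\cap Z,\ |A|\ge\tfrac12|K\cap Z|.
\end{equation}
\end{Lem}

\begin{proof}
Let $\omega=K\cap S^2$ and $\omega'=S^2\setminus\omega$. We denote their areas by
$|\omega|,|\omega'|$ and averages over them by subscripts. After dilation by $1/\theta$, the
spherical triangle $\omega$ converges to a fixed plane triangle. Hence
\begin{equation}\label{poinc}
\int_\omega|\phi-\phi_\omega|^2\le C\theta^2\int_\omega|\nabla\phi|^2,
\end{equation}
and functions in $H^1(\omega')$ can be extended to $S^2$ with a uniform bound on the norm.
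The first positive eigenvalue of $S^2$ is $2$. By compactness, the first positive Neumann
eigenvalue of $\omega'$ is therefore at least $3/2$ for small $\theta$. With
$\sigma=\sigma_b^K$, we obtain
\begin{equation}\label{brack}
\int_{S^2}\sigma|\nabla\phi|^2\ge
\frac32\Big(\int_{S^2}\sigma\phi^2-b|\omega|\phi_\omega^2-|\omega'|\phi_{\omega'}^2\Big).
\end{equation}
The min-max principle gives $\mu_2(b)\ge3/2$, that is, $1+2\lambda_2(b)\ge\sqrt7>\log_25$.

Take a logarithmic cut-off function $\chi$, equal to $1$ on $\omega$ and supported in a cap
of radius $\sqrt\theta$, with $\int|\nabla\chi|^2\le C/|\log\theta|$. If $b|\omega|\ge1$,
then $\int\sigma(\chi-c)^2\ge(1-c)^2+c^2\ge1/2$ for all $c\in\R$. So $\mu_1(b)<3/4$ for small
$\theta$. Since $\mu_1$ is continuous and $\mu_1(1)=2$, the number
\[
\beta=\sup\{b\ge1:\mu_1(b)>3/4\}
\]
satisfies $\beta>1$, $\beta|\omega|\le1$ and $\mu_1(\beta)=3/4$. Near $\beta$ the eigenvalue
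$\mu_1$ is simple, hence analytic in $b$. It is not constant there, by the definition of
$\beta$. Thus $\beta$ is an isolated zero of $\mu_1-3/4$, and \eqref{cross} follows.

We have $U=|x|^{1/2}\psi$ with $\int\sigma\psi^2=1$, $\int\sigma|\nabla\psi|^2=3/4$ and
$\int\sigma\psi=0$. The last condition and $\beta|\omega|\le1\le|\omega'|$ give
$|\omega'|\psi_{\omega'}^2\le\beta|\omega|\psi_\omega^2$. From \eqref{brack} and
\eqref{poinc} we then get
\[
\beta|\omega|\psi_\omega^2\ge\frac14,\qquad\beta\int_\omega|\psi-\psi_\omega|^2\le C\theta^2.
\]
By \eqref{incl}, a set $A$ as in \eqref{bulkU} has $|A|\ge\theta|\omega|$. Extending $\psi$
homogeneously of degree zero, we find, for small $\theta$,
\[
\beta\int_A\psi^2\ge\frac\beta2\psi_\omega^2|A|-\beta\int_{K\cap Z}|\psi-\psi_\omega|^2
\ge\frac\theta8-C\theta^3\ge\frac{\theta}{10}.
\]
Since $|\nabla U|^2\ge\psi^2/(4|x|)\ge\psi^2/5$ in $Z$, this proves \eqref{bulkU}. Finally,
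$Z'\subset B_{1+11\theta}\setminus B_{1-11\theta}$ gives $\Dir(U;Z')\le22\,\theta$.
\end{proof}

Away from the vertex the Dirichlet energy decays faster than the perimeter. We need this with
constants that do not depend on the conductivity.

\begin{Lem}\label{Decay}
There are absolute constants $C_1,\delta_1>0$ with the following property. Let $M$ be a model
which is not a pyramid, let $b\ge1$, and let $|\sigma-\sigma_b^M|\le\delta_1$ in $B_R(y)$. Then
every $\sigma$-solution $w$ in $B_R(y)$ satisfies
\[
\Dir(w;B_\rho(y))\le C_1(\rho/R)^{2+\frac1{12}}\,\Dir(w;B_R(y)),\qquad\rho\le R.
\]
\end{Lem}

\begin{proof}
Let $M$ be a wedge of opening $2\vartheta\in[\pi/6,\pi]$; this includes half-spaces.
Separating the longitude about the edge, we see that its exponents are the numbers $\nu+j$.
Here $j\ge0$ is an integer, and $\nu^2$ is an eigenvalue of the corresponding problem on the
circle. Considering even and odd eigenfunctions, a value $0<\nu<\pi/(2(\pi-\vartheta))$ would
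have to solve one of the classical corner equations
\[
b\tan(\nu\vartheta)+\tan(\nu(\pi-\vartheta))=0,\qquad
b\cot(\nu\vartheta)+\cot(\nu(\pi-\vartheta))=0.
\]
This is impossible because all the terms are positive. So $\lambda_1\ge6/11$.

Let first $\sigma=\sigma_b^M$, and put $p=2+\frac1{11}$. By \eqref{series},
$r^{-p}\Dir(w;B_r(z))$ is nondecreasing as long as $M$ coincides in $B_r(z)$ with a cone with
vertex $z$. Let $d_1\le d_2$ be the distances from $y$ to $\dd M$ and to the edge, equal to
$\infty$ if the set is empty. We use this monotonicity at $y$ for radii below $d_1$, at the
nearest point of $\dd M$ for radii between $4d_1$ and $d_2/C$, and at the nearest point of the
edge for radii above $4d_2$. The remaining ranges of radii have bounded ratios. This proves the
estimate with exponent $p$ and an absolute constant.

In general, put $I(r)=\int_{B_r(y)}\sigma_b^M|\nabla w|^2$. Let $v$ be the
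$\sigma_b^M$-solution with $v-w\in H^1_0(B_r(y))$. Testing both equations with $v-w$ gives
$\int\sigma_b^M|\nabla(v-w)|^2\le\delta_1^2I(r)$. Hence
$I(\tau r)\le(C\tau^p+2\delta_1^2)I(r)$. We choose $\tau$ and then $\delta_1$ so that this
factor is at most $\tau^{2+1/12}$, and we iterate.
\end{proof}

The next lemma will prevent the lowest mode from disappearing at small scales.

\begin{Lem}\label{Balls}
Let $\theta,\beta$ be as in Lemma \ref{critical}. There is $\delta_2>0$ such that, if
$1\le\sigma\le2\beta$, $\|\sigma-\sigma_\beta^K\|_{L^1(B_1)}\le\delta_2$ and $w$ is a
$\sigma$-solution in $B_1$, then
\[
\Dir(w;B_1)\le5\,\Dir(w;B_{1/2})\quad\Longrightarrow\quad\Dir(w;B_{1/2})\le5\,\Dir(w;B_{1/4}).
\]
\end{Lem}

\begin{proof}
Otherwise, by normalizing and passing to the limit, we find a $\sigma_\beta^K$-solution with
$\Dir(w;B_{1/2})=1$, $\Dir(w;B_1)\le5$ and $\Dir(w;B_{1/4})\le1/5$. Let
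$q_k=2^{1+2\lambda_k(\beta)}$, and let $m_k$ be the terms of \eqref{series} at $r=1/2$. Then
$\sum m_k=1$ and $\sum m_k(q_k/5+5/q_k-2)\le0$. This is impossible, since $q_1=4$ and $q_k>5$
for $k\ge2$.
\end{proof}

We can now show that the first two chambers cannot share the pyramid all the way along its
length.

\begin{Prop}\label{Shell}
There is an absolute constant $\kappa\in(0,1)$ such that the following holds, if $\theta$ is
small enough, $\beta=\beta(\theta)$, and $\delta$ is small enough depending on $\theta$.
\begin{itemize}
\item[\emph{(a)}] Every $(\kappa,0)$-minimizer in $K$ is empty.
\item[\emph{(b)}] Let $E$ be a $(\kappa,2\delta|\nabla w|^2)$-minimizer in $K$, where $w$ is a
nonconstant solution in $\R^3$ for the coefficient \eqref{limsigma} with $G=K$. Assume that
\begin{equation}\label{doubling}
\Dir(w;B_{2^kr})\le5^{k+1}\Dir(w;B_r)\qquad\text{for all }r>0,\ k\in\mathbb N.
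\end{equation}
Then either $E=K$, or $E$ is disjoint from the shell $\{(1-\theta)t<|x|<(1+\theta)t\}$ for
some $t>0$.
\end{itemize}
\end{Prop}

\begin{proof}
We start with (b), and we write $F=K\setminus E$ and $g=2\delta|\nabla w|^2$. It is essential
that the constants $C$ below do not depend on $\theta$, $\beta$, $\delta$ or $\kappa$.

\textbf{Step 1.} \emph{The field near $e_3$.} If $\delta$ is small, then
\begin{equation}\label{local}
\Dir(w;Z')\le2000\,\beta\int_A|\nabla w|^2\qquad
\text{whenever }A\subset K\cap Z,\ |A|\ge\tfrac12|K\cap Z|.
\end{equation}
To see this, take any sequence of such solutions with $\delta\to0$, and multiply them by
constants so that $\Dir(w;B_1)=1/2$. By \eqref{doubling}, a subsequence converges strongly in
$H^1_{loc}$, up to constants, to a $\sigma_\beta^K$-solution whose energy in $B_R$ is
$O(R^{\log_25})$. By \eqref{series} and Lemma \ref{critical}, the gradient of the limit is
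$\pm\nabla U$. Since $22\cdot50<2000$, \eqref{local} follows from \eqref{bulkU}.

\textbf{Step 2.} \emph{Geometry of $K$ near $e_3$.} The section of $K$ at height $x_3$ is a
triangle with inradius $(2\sqrt3-3)x_3\tan\theta$. It follows that, for $y\in Z$, the ball
$B_{\theta/4}(y)$ lies in one of the three half-spaces which define $K$. In that ball, $K$
therefore coincides with a model which is not a pyramid. Moreover, the convex set $K\cap Z$ has
diameter at most $20\,\theta$ and contains a ball of radius $\theta/4$. The trace and Poincar\'e
inequalities in this set show that, for $A\subset K$ and $0<\eta<1$,
\begin{equation}\label{trace}
|(K\cap Z)\setminus A|\ge\eta|K\cap Z|\quad\Longrightarrow\quad
\Ha(\dd^*A\cap\dd K\cap Z)\le\frac C\eta\,P(A;K\cap Z).
\end{equation}
The same holds in every dilated ball $tZ$.

\textbf{Step 3.} \emph{A ball in which $E$ is small.} We claim that there is an absolute
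constant $\eta\in(0,1/2)$ such that $|E\cap tZ|\le\eta|K\cap tZ|$ implies the second alternative
in (b). The assumptions are invariant under rescaling, so we take $t=1$. Applying \eqref{remove}
to the $(-\kappa,-g)$-minimizer $F$, we get
\[
\int_{F\cap Z}g\le\Ha(\dd K\cap Z)+2\Ha(\dd Z)\le C\theta^2.
\]
By \eqref{local} with $A=F\cap Z$, this gives $\frac\delta\beta\Dir(w;Z')\le C\theta^2$. In $K$
we have $g\le\frac{4\delta}{\beta}\sigma|\nabla w|^2$. If $\delta\le\delta_1$, Step 2 and Lemma
\ref{Decay} yield
\[
\int_{K\cap B_\rho(y)}g\le C\rho^2(\rho/\theta)^{1/12}\qquad\text{for }y\in Z,\ \rho\le\theta/4.
\]
Let $B\subset Z$ be a ball centered at $e_3$. Using \eqref{trace} with $1/2$ in place of $\eta$,
and then \eqref{remove}, we have for almost every radius
\[
P(E\cap B)\le CP(E\cap B;K)\le C\Big(\Ha(E\cap\dd B)+\int_{E\cap B}g\Big).
\]
Thus Lemma \ref{Elim} applies in $Z$ to $E$ and $g\one_K$, with an absolute constant $Q$. For a
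suitable absolute $\eta$ it gives $|E\cap B_{5\theta}(e_3)|=0$. The claim follows from
\eqref{incl}.

\textbf{Step 4.} \emph{The choice of $\kappa$.} It remains to treat the case in which
$|E\cap tZ|>\eta|K\cap tZ|$ for every $t>0$. The balls $(1+\theta)^jZ$, $j\in\mathbb Z$, cover
$\overline K\setminus\{0\}$, and their overlap is bounded by an absolute constant. Summing
\eqref{trace} over them, we find an absolute $C_2\ge1$ such that
\[
\Ha(\dd^*A\cap\dd K)\le C_2\,P(A;K)\qquad\text{for every }A\subset F.
\]
We choose $\kappa=1/(2C_2)$. For bounded $A\subset F$ we then have
$J_{-\kappa}(A,K)\ge\frac12P(A;K)$. Since $g\ge0$, \eqref{remove} gives
\[
P(F\cap B_R)\le4(1+C_2)\,\Ha(F\cap\dd B_R)\qquad\text{for a.e. }R.
\]
But $|K\cap B_R|\le C\theta^2R^3$ for all $R$. If $\theta$ is small, Lemma \ref{Elim} shows that
$F$ is empty. This proves (b).

For (a), inequality \eqref{remove} gives $P(E\cap B_R)\le\frac2\kappa\Ha(E\cap\dd B_R)$, and we
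conclude in the same way for small $\theta$.
\end{proof}

From now on $\kappa$, $\theta$, $\beta$ and $\delta$ are fixed, in this order, so that Lemma
\ref{critical} and Proposition \ref{Shell} apply, \eqref{cross} holds, and
$\delta<\min\{\delta_1,\delta_2/10,\beta-1,1/2\}$. In particular, $1/2$ is not an exponent of $K$
for $b=\alpha_1$ or for $b=\alpha_2$. We put
\[
\Phi(x,r)=\frac{\Dir(u;B_r(x))}{\e^2r^2}.
\]

\begin{Thm}[Density upper bound]\label{Upper}
There is $C_3>0$ such that, if $\e$ is small enough and $(\E,u)$ is an $\e^3$-minimizer in $B_1$
with $\Dir(u;B_1)\le\e^2$, then $\Phi(x,r)\le C_3$ for all $x\in B_{1/2}$ and $r\le1/2$.
\end{Thm}

\begin{proof}
Otherwise there are such minimizers with $\e_h\to0$ and $\sup\Phi_h\to\infty$. Choose
$a_h\to\infty$ with $a_h<\sup\Phi_h$ and $a_h\e_h\to0$. Since $\Phi_h(x,r)\le r^{-2}$, we can find
$x_h\in B_{1/2}$ and $r_h\to0$ such that
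\[
\Phi_h(x_h,r_h)=a_h,\qquad\Phi_h(x_h,r)\le a_h\quad\text{for }r_h\le r\le1/2.
\]
We apply Theorem \ref{Blowup} to the rescalings at $(x_h,r_h)$. The limit satisfies
$\Dir(w;B_1)=1$ and $\Dir(w;B_R)\le R^2$ for $R\ge1$. Since $\nabla w=0$ in $G\setminus E$, the
function $w$ is a $\sigma_{\alpha_1}^G$-solution. All positive exponents of this coefficient
exceed $1/2$, by \eqref{cross} if $G$ is a pyramid and by the proof of Lemma \ref{Decay}
otherwise. By \eqref{series}, $w$ is constant, a contradiction.
\end{proof}

We say that $(\E_h,u_h)$ is an \emph{admissible sequence} if $\e_h\to0$, each pair is an
$\e_h^3$-minimizer in $B_1$ which satisfies \eqref{H2} with $\e=\e_h$, and
$|(G_h\Delta K)\cap B_1|\to0$. For such a sequence the vertex persists at all scales.

\begin{Lem}\label{Vertex}
For every admissible sequence there are points $x_h\to0$ with the following properties.
\begin{itemize}
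\item[\emph{(a)}] For any radii $r_h\in(0,\frac{24}{25}]$, the distance in $L^1(B_1)$ from
$(G_h-x_h)/r_h$ to the family of pyramids with vertex $0$ tends to zero.
\item[\emph{(b)}] If $y_h\to0$, $y_h\neq x_h$ and $\rho_h/|y_h-x_h|\to0$, then no subsequence of
$(G_h-y_h)/\rho_h$ converges to a pyramid.
\end{itemize}
\end{Lem}

\begin{proof}
There are $\zeta_h\to0$ such that every ball $B_r(x)\subset B_1$ with $x\in B_{1/2}$ admits a
model $M_h(x,r)$ with
\[
|(G_h\Delta M_h(x,r))\cap B_r(x)|\le\zeta_hr^3.
\]
Indeed, consider any sequence of such balls. If their radii are bounded below we use $K$, and if
they tend to zero we use Theorem \ref{Upper} and Theorem \ref{Blowup} with $a_h=1$. We may take
$M_h(0,1)=K$.

The family of models is compact. The pyramids with vertex in a given open set form a relatively
open subfamily, and a pyramid is determined among models by any neighborhood of its vertex. Hence
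there are $s_h\to0$ with the following property.
\begin{itemize}
\item[$(*)$] Let $B_{r/2}(x')\subset B_r(x)$. If one of the models $M_h(x,r)$ and $M_h(x',r/2)$ is
a pyramid with vertex in $B_{r/4}(x')$, then both are pyramids, and their vertices are at distance
at most $s_hr$.
\end{itemize}
For large $h$, let $z_0=0$ and let $z_{k+1}$ be the vertex of $M_h(z_k,2^{-k})$. By $(*)$ and
induction, these points are well defined and $|z_{k+1}-z_k|\le2s_h2^{-k}$. They converge to a
point $x_h$ with $|x_h-z_k|\le4s_h2^{-k}$ for every $k$. This proves (a).

Suppose that (b) fails. After moving $y_h$ by $O(\rho_h)$, the model $M_h(y_h,\rho_h)$ is a
pyramid whose vertex is at distance $o(\rho_h)$ from $y_h$. We apply $(*)$ repeatedly with center
$y_h$, doubling the radius each time, until we reach a radius $R_h$ between $|y_h-x_h|/4$ and
$|y_h-x_h|/2$. The vertex of $M_h(y_h,R_h)$ is then at distance at most $o(\rho_h)+2s_hR_h$ from
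$y_h$. So a subsequence of $(G_h-y_h)/R_h$ converges in $B_1$ to a pyramid with vertex $0$. By (a),
the limit also agrees in $B_1$ with a pyramid whose vertex lies outside $B_2$. This is a
contradiction.
\end{proof}

\begin{Thm}[Density lower bound]\label{Lower}
For every admissible sequence there is $m>0$ such that, for all large $h$,
\begin{gather}
\Dir(u_h;B_{2^kr}(x_h))\le5^{k+1}\Dir(u_h;B_r(x_h))\qquad
\text{whenever }2^kr\le\tfrac{24}{25},\label{doubh}\\
\Phi_h(x_h,r)\ge m/5\qquad\text{for all sufficiently small }r.\label{lowh}
\end{gather}
The range of radii in \eqref{lowh} depends on $h$.
\end{Thm}

\begin{proof}
Let $t_j=\frac{24}{25}2^{-j}$ and $d_j=\Dir(u_h;B_{t_j}(x_h))$. For large $h$ we have
$B_{9/20}\subset B_{t_1}(x_h)$ and $B_{t_0}(x_h)\subset B_1$. So \eqref{H2} gives $0<d_0\le5d_1$.
By Lemma \ref{Vertex}(a) and $\delta<\delta_2/10$, Lemma \ref{Balls} applies in every ball
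$B_{t_j}(x_h)$, after a rescaling and an orthogonal transformation. By induction
$0<d_j\le5d_{j+1}$ for all $j$, which implies \eqref{doubh}.

By \eqref{cross} we can fix $q$ with $1<q<2^{1-2\lambda_1(\alpha_2)}$. We claim that there is
$m>0$ such that, for large $h$,
\begin{equation}\label{grow}
r\le m,\quad\Phi_h(x_h,r)\le m\quad\Longrightarrow\quad\Phi_h(x_h,r/2)\ge q\,\Phi_h(x_h,r).
\end{equation}
Otherwise, along a subsequence, the conclusion fails at radii $r_h\to0$ with
$a_h=\Phi_h(x_h,r_h)\to0$. By \eqref{doubh}, Theorem \ref{Blowup} applies to the rescalings at
$(x_h,r_h)$, with $a=0$. By Lemma \ref{Vertex}(a) we may assume that $G=K$. Then $E$ is empty by
Proposition \ref{Shell}(a). Thus $w$ is a $\sigma_{\alpha_2}^K$-solution which satisfies
\eqref{doubling} and $\Dir(w;B_1)=1$. By Lemma \ref{critical}, only the first term of
\eqref{series} is present. Hence $4\Dir(w;B_{1/2})=2^{1-2\lambda_1(\alpha_2)}>q$, which contradicts
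the choice of $r_h$.

Now fix a large $h$. By \eqref{grow}, the positive numbers $\Phi_h(x_h,t_j)$ increase
geometrically as long as they are at most $m$, once $t_j\le m$. They also satisfy
$\Phi_h(x_h,t_{j+1})\ge\frac45\Phi_h(x_h,t_j)$ for all $j$. They are therefore eventually at least
$4m/5$, and \eqref{lowh} follows.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{Main}]
Suppose that no $\eta_0$ works. Then there is an admissible sequence none of whose terms satisfies
the conclusion. By Theorems \ref{Upper} and \ref{Lower}, (i) holds at $x_h$ for large $h$. All
three conditions become weaker as $L$ increases. So (ii) or (iii) must fail at $x_h$, with $L=h$,
for arbitrarily small radii. We choose such a radius $r_h\le h^{-2}$, so small that \eqref{lowh}
holds for $r\le hr_h$. Passing to a subsequence, we assume that the same condition always fails.

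\textbf{Step 1.} \emph{Limits at the vertex.} We apply Theorem \ref{Blowup} with $a_h=1$ to the
rescalings at $(x_h,r_h)$, or at $(x_h,r_h/\sqrt h)$. In both cases $G=K$ after an orthogonal
transformation, the limit $(E,w)$ satisfies the assumptions of Proposition \ref{Shell}(b), and
\[
\frac m5\,r^2\le\Dir(w;B_r)\le C_3r^2\qquad\text{for all }r>0.
\]
If $E\cap B_1$ or $(K\setminus E)\cap B_1$ were empty, \eqref{series} would hold in $B_1$ with
$b=\alpha_2$ or $b=\alpha_1$. The smallest exponent occurring in it would then be $1/2$, which is
excluded. Hence both sets have positive measure. With the first rescaling, this shows that (ii)
cannot fail at $r_h$ for large $h$.

So (iii) fails. With the second rescaling, Proposition \ref{Shell} gives $t>0$ such that the radii
$\rho_h=tr_h/\sqrt h$ satisfy
\begin{equation}\label{almost}
\big|E_h\cap\{(1-\theta)\rho_h<|x-x_h|<(1+\theta)\rho_h\}\big|=o(\rho_h^3).
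\end{equation}

\textbf{Step 2.} \emph{From small volume to zero volume.} For large $h$ we have
$r_h/h<\rho_h<r_h/2$. Since (iii) fails, $E_h$ has a density point $y_h$ with
$\rho_h\le|y_h-x_h|\le(1+\theta/2)\rho_h$. Let $\eta_1=\eta(2/\kappa)$ be the constant of Lemma
\ref{Elim}. By \eqref{almost} and continuity, there are radii $s_h=o(\rho_h)$ such that
\[
|E_h\cap B_{s_h}(y_h)|=\eta_1s_h^3,\qquad
|E_h\cap B_s(y_h)|\le\eta_1s^3\quad\text{for }s_h\le s\le\theta\rho_h/4.
\]
By Theorem \ref{Upper}, we may apply Theorem \ref{Blowup} with $a_h=1$ to the rescalings at
$(y_h,s_h)$. The limit model $G$ is not a pyramid, by Lemma \ref{Vertex}(b). Since
$\Dir(w;B_R)\le C_3R^2$ for all $R$, Lemma \ref{Decay} shows that $w$ is constant. Hence the limit
set $E$ is a $(\kappa,0)$-minimizer in $G$, with $|E\cap B_1|=\eta_1$ and $|E\cap B_2|\le8\eta_1$.
This contradicts \eqref{remove} and Lemma \ref{Elim}. We have proved (i), (ii) and (iii).

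\textbf{Step 3.} \emph{Components and blow-ups.} The shells in (iii) shrink to $x_0$ and cut
$\E(1)$ into pieces at positive distance from one another. By (ii), infinitely many of these pieces
have positive measure. Every $L^1_{loc}$ limit of $(\E(1)-x_0)/r$ as $r\to0$ has positive measure by
(ii) and misses a spherical shell by (iii), so it is not a cone. Such limits exist, because filling
a ball with the third chamber gives $\Per(\E;B_r(x_0))\le Cr^2$. Finally, a unique blow-up would be
invariant under dilations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Failure}]
By the triangle inequalities, $\Per$ is lower semicontinuous (see \cite{ABr,W}). The direct method
therefore gives a solution of \eqref{Pt}. Every solution is a $0$-minimizer in $B_1$. We compare it
with the pair obtained by merging $\E(1)$ into $\E(2)$ and replacing $u$ by $tu_0$. By \eqref{split},
\begin{equation}\label{small}
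\Dir(u;B_1)+\kappa\e^2P(\E(1))\le2\beta t^2.
\end{equation}
To verify \eqref{H1} and \eqref{H2}, consider any sequence of solutions with $\e_h\to0$ and
$0<t_h\le\e_h^2$.

\textbf{Step 1.} \emph{Convergence of $\mathcal Y_h$.} Let $\mathcal Y_0=\{W,W_+,W_-\}$. Let $p_i$
be the horizontal vectors along the bisectors of these wedges with $|p_i-p_j|=1$. For a $3$-partition
$\mathcal Y$ which equals $\mathcal Y_0$ outside $B_1$, put $V=\sum_ip_i\one_{\mathcal Y(i)}$. As in
\cite{LM},
\begin{equation}\label{calib}
\Per_0(\mathcal Y;B_2)\ge(\operatorname{div}V)(B_2)=\Per_0(\mathcal Y_0;B_2).
\end{equation}
Equality forces all interfaces to have horizontal normals. Then $\mathcal Y$ does not depend on
$x_3$, and so $\mathcal Y=\mathcal Y_0$. Comparison with $(\mathcal T,t_hu_0)$ gives
$(1-\e_h)\Per_0(\mathcal Y_h;B_2)\le\Per_0(\mathcal Y_0;B_2)+o(1)$. It follows that
$\mathcal Y_h\to\mathcal Y_0$ and $P(D_h;B_2)\to P(W;B_2)$.

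\textbf{Step 2.} \emph{Convergence of $G_h$.} Subtracting \eqref{calib} in the same comparison and
dividing by $\e_h$, we get
\[
J_{-\gamma}(G_h,D_h;B_2)\le J_{-\gamma}(K,W;B_2)+t_h^2/\e_h.
\]
By \eqref{Jk}, a subsequence of $G_h$ converges to a set $G\subset W$ which equals $K$ outside $B_1$
and satisfies $J_{-\gamma}(G,W;B_2)\le J_{-\gamma}(K,W;B_2)$. The vector
$\nu=(\cos\theta,0,-\sin\theta)$ has $\nu\cdot n_\pm=-\gamma$. The divergence theorem thus yields
\[
J_{-\gamma}(G,W;B_2)-J_{-\gamma}(K,W;B_2)=\int_{W\cap\dd^*G}(1-\nu\cdot\nu_G)\,d\Ha.
\]
Hence $\nu_G=\nu$ on $W\cap\dd^*G$. In the convex set $W$, the function $\one_G$ then depends only on
$\nu\cdot x$, and so $G=K$. This proves \eqref{H1} for small $\e$.

\textbf{Step 3.} \emph{Convergence of $u_h$.} By \eqref{small} we have $|E_h|\to0$. So the
coefficients converge in $L^1(B_1)$ to $\sigma_{\alpha_2}^K$, and $u_h/t_h\to u_0$ in $H^1(B_1)$.
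Therefore
\[
\frac{\Dir(u_h;B_1)}{\Dir(u_h;B_{9/20})}\longrightarrow
\Big(\frac{20}{9}\Big)^{1+2\lambda_1(\alpha_2)}<\frac{400}{81}<5.
\]
Since also $\Dir(u_h;B_1)\le2\beta\e_h^4$, condition \eqref{H2} holds for small $\e$, uniformly in
$t\in(0,\e^2]$.

\textbf{Step 4.} \emph{Infiltration.} Fix such an $\e<\eta_0$. By Theorem \ref{Main}(ii), we have
$|\E(1)\cap B_{1/2}|>0$ for every $t\in(0,\e^2]$. By \eqref{small} and the isoperimetric inequality,
$|\E(1)|\to0$ as $t\to0$. So \eqref{infil} fails for every $\eta>0$. On the other hand, let $\E$ be a
local minimizer of $\Per$ alone. Giving $\E(1)\cap B_r$ to the second chamber, we find
$\kappa P(\E(1)\cap B_r)\le2\Ha(\E(1)\cap\dd B_r)$ for a.e.\ $r<1$. Then \eqref{infil} holds with
$\eta=\eta(2/\kappa)$, by Lemma \ref{Elim}.
\end{proof}

\subsection{Conclusion}

Theorems \ref{Main} and \ref{Failure} show that, for general surface tensions in $\R^3$, the
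functional \eqref{MainF} admits neither an infiltration lemma for single chambers with a constant
depending only on the coefficients, nor a monotonicity formula forcing blow-ups to be cones. Two
restrictions should be kept in mind. First, our examples prescribe the boundary values of the
partition. They are $\Lambda$-minimizers with $\Lambda=0$, but we have not realized them as solutions
of a volume-constrained problem in which those values are free. Second, the construction relies on the
three different orders of magnitude in \eqref{split}. It does not settle the question of \cite{ELP}
for equal tensions. It does show that a positive answer in $\R^3$ cannot rest only on the strict
triangle inequalities and on the infiltration property of the chamber for the surface energy.

\end{document}
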